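# Exact efficiency-confidence trade-off for transductive conformal prediction with finite calibration data

Claude

*Autonomous unpublished manuscript*

## Abstract

A transductive conformal predictor uses $m$ labeled examples to output one set that covers all $n$ test labels with probability $1-\alpha$. Behboodi, Correia, Massoli and Louizos bounded its expected size from below in terms of conditional entropy and dispersion. Their bound does not depend on $m$. We determine the optimum as a function of both sample sizes. With $\lambda=m/(m+n)$ and $k=mn/(m+n)$, the logarithm of the smallest expected size is

$$nH_\lambda(Y|X)+\sqrt k\,\sigma_\lambda \mathrm Q^{-1}(\alpha)-\tfrac12\log k+O(1),$$

where $H_\lambda$ is a conditional Rényi entropy and $\sigma_\lambda$ is a tilted dispersion. For $m$ proportional to $n$, this improves the earlier bound by an exponential factor. For non-lattice distributions we also find the constant term. On finite input spaces, we construct a conformal predictor that attains the expansion up to $O(1)$ without knowing the distribution.

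## 1 Introduction

When a decision depends on a whole batch of predictions, one wants a set of label vectors that contains the true vector with high probability. Transductive conformal prediction (Vovk, 2013) provides such a set for every data distribution. The set is useful only if it is small.

Behboodi et al. (2025, Theorem 3.5) proved a finite-sample lower bound on its expected size, with expansion

$$\log \mathbb E|\Gamma|\ \ge\ nH(Y|X)+\sqrt n\,\sigma\,\mathrm Q^{-1}(\alpha)-\tfrac12\log n+O(1).\tag{1}$$

They matched the first two terms with an oracle set whose threshold is computed from the true distribution. That set is guaranteed to cover under this one distribution only. Whether a conformal predictor can attain (1) was not settled.

We show that it cannot unless $m$ is at least of order $n^2$, and we find what replaces (1). There are four results.

- A **stronger finite-sample converse** replaces Shannon entropy by the larger Rényi entropy of order $m/(m+n)$.
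- A conformal predictor **matches all three terms** of the new converse.
- In the non-lattice case we obtain the **exact constant**, which gives the optimal expected size up to a factor $1+o(1)$.
- On finite input spaces, **one predictor** is optimal up to a constant factor for all positive distributions with nonzero dispersion.

## 2 Distribution-Free Transductive Predictors

**Notation.** The examples $Z_i=(X_i,Y_i)$ are i.i.d. with law $P$ on $\mathcal X\times\mathcal Y$. Here $\mathcal X$ is any measurable space and $|\mathcal Y|=M<\infty$. The first $m$ examples are labeled and the next $n$ form the test batch. Put

$$N=m+n,\qquad \lambda=\frac mN,\qquad p=\frac nN,\qquad k=\frac{mn}N .$$

Thus $\frac12\min(m,n)\le k\le\min(m,n)$. Logarithms are natural. We write $\varphi$, $\Phi$ and $\mathrm Q=1-\Phi$ for the standard normal density, distribution function and tail. We fix $\alpha\in(0,1)$ and set $q=\mathrm Q^{-1}(\alpha)$.

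Let $s(x,y)=-\log P(y|x)$. Its mean under $P$ is $H(Y|X)$ and its variance is $\sigma^2$. As in (1), we assume $\sigma>0$.

**Confidence and efficiency.** A predictor maps $(Z_1^m,X_{m+1}^N)$ to a set $\Gamma\subseteq\mathcal Y^n$, possibly at random.

**Definition 2.1.** A predictor is *distribution-free at level $\alpha$* if $\mathbb P(Y_{m+1}^N\notin\Gamma)\le\alpha$ under every i.i.d. law. Its efficiency rate at $P$ is $\gamma_{n,m}=\frac1n\log\mathbb E_P|\Gamma|$. The infimum of this rate over distribution-free predictors is $\gamma^*_{n,m}$.

Every conformal predictor is distribution-free. The infimum includes predictors designed with full knowledge of $P$, for example through a perfect pretrained model.

**Permutation predictors.** For each $n$-subset $S\subseteq[N]$, let $U_S\in(-\infty,\infty]$ be a fixed function of the two multisets $\{Z_i:i\in S\}$ and $\{Z_i:i\notin S\}$. Let $t$ be the smallest value such that $U_S\le t$ for at least a fraction $1-\alpha$ of the subsets. Write $S_0=\{m+1,\dots,N\}$.

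The permutation predictor fills in a candidate label vector and keeps it if $U_{S_0}\le t$. This is Vovk's transductive conformal predictor. Because $t$ is symmetric in the data, its confidence is at least $1-\alpha$ under every exchangeable law. Our statistics are built from

$$T_S(f)=\sum_{i\in S}f(Z_i)-p\sum_{i=1}^Nf(Z_i).$$

**Tilted distributions.** Let $\mu$ be the product of $P_X$ and counting measure on $\mathcal Y$. For $r\in(0,1]$ define

$$K_r=\mathbb E\sum_yP(y|X)^r\in[1,M],\qquad dP_r=\frac{e^{-rs}}{K_r}\,d\mu .$$

Then $P_1=P$. For $r<1$, the conditional Rényi entropy is

$$H_r=H_r(Y|X)=\frac{\log K_r}{1-r}.$$

The function $\Lambda(u)=\log\mathbb E_Pe^{us}=\log K_{1-u}$ is strictly convex and vanishes at $0$. Hence $H_r$ decreases strictly to $H(Y|X)$ as $r\uparrow1$.

With $\bar s=s-\mathbb E_{P_r}s$ and all moments taken under $P_r$, put

$$\sigma_r^2=\mathbb E\bar s^2,\qquad \rho_r=\mathbb E|\bar s|^3,\qquad \kappa_r=\mathbb E\bar s^3,\qquad \omega_r=\operatorname{Var}(\bar s^2).$$

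## 3 Exact Bounds on Efficiency-Confidence Trade-off

The proofs for this section are in Appendices A–C.

**A tilted trade-off theorem.** We measure size under $P$ but use coverage under $P_r$.

**Theorem 3.1.** Let $r\in(0,1]$ and $\Theta_r=r\sum_{i>m}s(Z_i)-(1-r)\sum_{i\le m}s(Z_i)$. If a predictor has confidence $1-\alpha$ under $P_r^N$, then for every $\beta>0$,

$$P_r^N\big(e^{-\Theta_r}\le\beta\big)\le\alpha+\beta K_r^{-N}\,\mathbb E_P|\Gamma| .$$

The case $r=1$ is Theorem 3.1 of Behboodi et al. For a distribution-free predictor every $r$ is available, and $r=\lambda$ makes $\Theta_r$ centered.

**Efficiency rate at finite sample sizes.**

**Theorem 3.2.** Let $m,n\ge1$ and $\Delta>0$ satisfy $\alpha+\rho_\lambda/(\sigma_\lambda^3\sqrt k)+\Delta<1$. Every distribution-free predictor at level $\alpha$ obeys

$$n\gamma_{n,m}\ \ge\ nH_\lambda+\sqrt k\,\sigma_\lambda\,\mathrm Q^{-1}\!\Big(\alpha+\frac{\rho_\lambda}{\sigma_\lambda^3\sqrt k}+\Delta\Big)+\log\Delta .$$

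Informally, data drawn from $P$ occasionally look as if they came from the noisier law $P_\lambda$. A valid predictor must then return a much larger set. These rare samples dominate the expected size.

**Achievability.** The asymptotic results hold under either of two conditions.

- **(I)** $m\ge c_0n$ for a fixed $c_0>0$, with no further assumption on $P$.
- **(II)** $P(y|x)\ge\eta>0$ for all $x,y$, with no restriction on $m/n$.

Remainders are uniform in $(m,n)$ as $\min(m,n)\to\infty$. They may depend on $P$, $\alpha$, $c_0$ and $\eta$.

Let $\Gamma^{\rm opt}$ be the permutation predictor with $U_S=T_S(f)$ and $f=\min(s,\log^2N)$. Its score uses $P(y|x)$, but it is valid under all exchangeable laws.

**Theorem 3.3.** Under (I) or (II),

$$\boxed{\,n\gamma^*_{n,m}=nH_\lambda(Y|X)+\sqrt{k}\,\sigma_\lambda\,\mathrm Q^{-1}(\alpha)-\tfrac12\log k+O(1)\,}\tag{2}$$

and $\Gamma^{\rm opt}$ attains this expansion.

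**The constant term.** Call $P$ *non-lattice* if $|\mathbb E_Pe^{ius}|<1$ for all $u\ne0$.

**Theorem 3.4.** Assume (I) or (II), and let $P$ be non-lattice. Both for $\gamma^*_{n,m}$ and for $\Gamma^{\rm opt}$, the $O(1)$ term in (2) equals

$$\log\frac{\varphi(q)}{\sigma_\lambda}+\frac{(2\lambda-1)(q^2-1)\kappa_\lambda}{6\sigma_\lambda^2}+\frac{\lambda(1-\lambda)q^2\omega_\lambda}{8\sigma_\lambda^2}+o(1).$$

In particular, requiring validity only for i.i.d. laws, instead of all exchangeable laws, saves at most a factor $1+o(1)$. The term containing $\omega_\lambda$ comes from the fluctuation of the empirical dispersion.

**How much calibration data is needed.** Let $\mathrm{Gap}_{n,m}$ be $n\gamma^*_{n,m}$ minus the three explicit terms of (1).

**Corollary 3.5.** Let $n\to\infty$ and $m=m(n)$.

1. If $m/n\to c\in(0,\infty)$, then $\gamma^*_{n,m}\to H_{c/(1+c)}>H(Y|X)$. For any predictors with $\limsup\gamma_{n,m}<H_{c/(1+c)}$, the worst-case confidence over i.i.d. laws tends to zero.
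2. If $m/n\to0$ and $P(y|x)>0$ for all $x,y$, then $\gamma^*_{n,m}\to\log M$.
3. If $m/n\to\infty$, then $\mathrm{Gap}_{n,m}=(1+o(1))\,\sigma^2n^2/(2m)+O(1)$.
4. The gap is $o(n)$ if and only if $m/n\to\infty$. It is $o(\sqrt n)$ if and only if $m/n^{3/2}\to\infty$. It is $O(1)$ if and only if $n^2=O(m)$.

For fixed $m$ and positive conditional probabilities, part 2 says that no conformal predictor has a better limiting rate than the full set $\mathcal Y^n$.

## 4 Optimal Transductive Prediction without an Oracle

Let $\mathcal X$ be finite and $d=|\mathcal X\times\mathcal Y|$. The expected size is governed by completed samples whose empirical law is near $P_\lambda$. We therefore estimate $P(y|x)$ by undoing the tilt, which means raising the pooled frequencies to the power $1/\lambda$. A quadratic penalty absorbs the estimation error.

**Algorithm 1.** For each candidate label vector:

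1. Compute the empirical law $\hat\pi$ of the $N$ completed examples, and its smallest mass $\hat\pi_{\min}$.
2. If $\hat\pi_{\min}=0$, set $\hat s=0$ and $A=0$. Otherwise set
$$\hat s(x,y)=-\log\frac{\hat\pi(x,y)^{1/\lambda}}{\sum_{y'}\hat\pi(x,y')^{1/\lambda}},\qquad A=\frac{9d}{(\lambda\hat\pi_{\min})^2}.$$
3. Let $W_S=k^{-1}\sum_{a\in\mathcal X\times\mathcal Y}T_S(\mathbf 1_a)^2$. Set $U_S=T_S(\hat s)+AW_S$ if $W_S\le\sqrt k$, and $U_S=\infty$ otherwise.
4. Keep the candidate if $U_{S_0}\le t$, with $t$ as in Section 2.

**Theorem 4.1.** Algorithm 1 has confidence $1-\alpha$ under every exchangeable law. Under (I), it attains (2) for every $P$ with full support and $\sigma>0$.

So not knowing $P$ costs at most a constant factor. No term of order $d\log n$ appears.

**Comparison with block calibration.** The transductive split method (TSCP) of Behboodi et al. cuts $m=\ell n$ calibration points into $\ell$ blocks. It thresholds at the $\lceil(1-\alpha)(\ell+1)\rceil$-th smallest block score.

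**Proposition 4.2.** Fix $\ell$ with $j=\lfloor\alpha(\ell+1)\rfloor\ge1$. With any pretrained score, TSCP has $\liminf_n\gamma_{n,\ell n}\ge H_{j/(j+1)}$.

The optimal rate is $H_{\ell/(\ell+1)}$, so TSCP loses an exponential factor whenever $j<\ell$. Both results are proved in Appendix D.

## 5 Related Works

Correia et al. (2024) related conformal set size to conditional entropy. Behboodi et al. (2025) sharpened this to (1), following Verdú and Han (1994). For a known distribution, the term $-\frac12\log n$ is familiar from source coding (Strassen, 1962; Kontoyiannis and Verdú, 2014), also with side information (Gavalakis and Kontoyiannis, 2019). As $\lambda\to1$, our constant takes the form of Strassen's. The auxiliary law in Theorem 3.1 is in the spirit of the meta-converse of Polyanskiy et al. (2010).

Expected size can be read as the type-II error of a test. Tibshirani, Barber and Ramdas (2026) use this to show that the inverse conditional density is the optimal score for one test point under exchangeable validity; see also Hoff (2023). The underlying optimality of permutation tests goes back to Lehmann and Stein (1949). Permutation methods for batches appear in Vovk (2013), Lee et al. (2024) and Gazin et al. (2024). The form of $\Gamma^{\rm opt}$ is therefore classical. Our contribution is its size, together with a matching converse over the larger class of predictors valid for i.i.d. laws.

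The optimal first-order exponent of two-sample testing is known (Zhu et al., 2019; see also Zhou et al., 2020, and Grootveld et al., 2026). For $m/n\to c\in(0,\infty)$, our leading term is that exponent translated through identity (3) below. Harsha, Ravi and Koch (2026) found the second-order term of Gutman's (1989) test and related divergence tests, for $m=n$ on finite alphabets. Translated to our problem, their result has $\sqrt{\mathrm Q^{-1}_{\chi^2_{d-1}}(\alpha)}$ in place of the strictly smaller $\mathrm Q^{-1}(\alpha)$, with remainder $o(\sqrt n)$. Algorithm 1 thus improves on the predictors obtained from those tests by a factor $e^{\Theta(\sqrt n)}$. To our knowledge, the optimal second-order, third-order and constant terms, and Theorem 4.1, are new.

Edgeworth expansions for sampling without replacement are due to Robinson (1978) and Babu and Singh (1985), among others. We prove the version we need using the representation of Erdős and Rényi (1959).

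## 6 Numerical Results

We evaluate the limits for the label-noise model of Behboodi et al. A deterministic label is kept with probability $1-\epsilon$ and otherwise replaced by a uniformly chosen different label. Then $K_r=(1-\epsilon)^r+(M-1)^{1-r}\epsilon^r$, and (II) holds. The table gives closed-form limiting rates in bits for $M=10$ and $\alpha=0.1$.

| $\epsilon$ | Bound (1) | Optimum, $m=9n$ | Optimum, $m=n$ | TSCP, $m=9n$ |
|---|---|---|---|---|
| 0.02 | 0.205 | 0.269 | 1.000 | at least 1.000 |
| 0.10 | 0.786 | 0.927 | 1.848 | at least 1.848 |

With 2% noise and $m=n$, the optimal exponent is almost five times the earlier bound.

## 7 Conclusion

The efficiency of distribution-free transductive prediction is governed by a Rényi entropy whose order is the labeled fraction of the data. We determined the optimal expected size up to a constant factor, and up to $1+o(1)$ in the non-lattice case. We have not determined the lattice constant, extended Theorem 4.1 to infinite input spaces, or addressed the cost of computing these sets.

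## References

- G. J. Babu, K. Singh (1985). Edgeworth expansions for sampling without replacement from finite populations. *J. Multivariate Anal.* 17.
- P. van Beek (1972). An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. *Z. Wahrsch. Verw. Gebiete* 23.
- A. Behboodi, A. H. C. Correia, F. V. Massoli, C. Louizos (2025). Fundamental bounds on efficiency-confidence trade-off for transductive conformal prediction. arXiv:2509.04631.
- A. H. C. Correia, F. V. Massoli, C. Louizos, A. Behboodi (2024). An information theoretic perspective on conformal prediction. *NeurIPS*.
- P. Erdős, A. Rényi (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4.
- W. Feller (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed.
- L. Gavalakis, I. Kontoyiannis (2019). Fundamental limits of lossless data compression with side information. arXiv:1912.05734.
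- U. Gazin, R. Heller, E. Roquain, A. Solari (2024). Powerful batch conformal prediction for classification. arXiv:2411.02239.
- A. Grootveld, B. Chen, V. Gandikota (2026). Asymptotically optimal tests for one- and two-sample problems. arXiv:2601.11727.
- M. Gutman (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory* 35.
- K. V. Harsha, J. Ravi, T. Koch (2026). Second-order asymptotics of two-sample tests. arXiv:2601.09196.
- P. Hoff (2023). Bayes-optimal prediction with frequentist coverage control. *Bernoulli* 29.
- T. Höglund (1978). Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.* 5.
- I. Kontoyiannis, S. Verdú (2014). Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Trans. Inf. Theory* 60.
- Y. Lee, E. Tchetgen Tchetgen, E. Dobriban (2024). Batch predictive inference. arXiv:2409.13990.
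- E. L. Lehmann, C. Stein (1949). On the theory of some non-parametric hypotheses. *Ann. Math. Statist.* 20.
- Y. Polyanskiy, H. V. Poor, S. Verdú (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory* 56.
- J. Robinson (1978). An asymptotic expansion for samples from a finite population. *Ann. Statist.* 6.
- V. Strassen (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Inf. Theory*.
- R. J. Tibshirani, R. F. Barber, A. Ramdas (2026). Conformal prediction through the lens of hypothesis testing: universality, impossibility, and optimality. arXiv:2608.27310.
- S. Verdú, T. S. Han (1994). A general formula for channel capacity. *IEEE Trans. Inf. Theory* 40.
- V. Vovk (2013). Transductive conformal predictors. *AIAI*.
- L. Zhou, V. Y. F. Tan, M. Motani (2020). Second-order asymptotically optimal statistical classification. *Inf. Inference* 9.
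- S. Zhu, B. Chen, Z. Chen, P. Yang (2019). Asymptotically optimal one- and two-sample testing with kernels. arXiv:1908.10037.

## Appendix A: Proofs of the Converse Bounds

### A.1 Proof of Theorem 3.1

Let $\psi(z_1^N)\in[0,1]$ be the probability that $y_{m+1}^N\in\Gamma(z_1^m,x_{m+1}^N)$. Summing over candidate labels gives

$$\mathbb E_P|\Gamma|=\int\psi\prod_{i\le m}e^{-s(z_i)}\,d\mu^N.\tag{3}$$

Where all scores are finite, $\prod_{i\le m}e^{-s(z_i)}=e^{\Theta_r}\prod_{i\le N}e^{-rs(z_i)}$. Restricting (3) to that set and using $\mathbb E_{P_r^N}\psi\ge1-\alpha$, we get

$$\mathbb E_P|\Gamma|\ge K_r^N\,\mathbb E_{P_r^N}[e^{\Theta_r}\psi]\ge \frac{K_r^N}{\beta}\Big(P_r^N(e^{-\Theta_r}\le\beta)-\alpha\Big).\qquad\square$$

### A.2 Proof of Theorem 3.2

We use the Berry–Esseen theorem, whose constant is below $1$ (van Beek, 1972). For independent centered $V_i$ with total variance $v>0$, it gives

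$$\sup_x\Big|\mathbb P\Big(\sum V_i\le x\sqrt v\Big)-\Phi(x)\Big|\le v^{-3/2}\sum\mathbb E|V_i|^3 .$$

Write $\Theta_\lambda=T_{S_0}(s)=\sum a_is(Z_i)$, with $a_i=\lambda$ for $i>m$ and $a_i=-p$ for $i\le m$. Since $n\lambda=mp=k$,

$$\sum a_i=0,\qquad\sum a_i^2=k,\qquad\sum|a_i|^3\le k .$$

Put $\tau=\sqrt k\,\sigma_\lambda\mathrm Q^{-1}\big(\alpha+\rho_\lambda/(\sigma_\lambda^3\sqrt k)+\Delta\big)$. Then $P_\lambda^N(\Theta_\lambda\ge\tau)\ge\alpha+\Delta$. Theorem 3.1 with $\beta=e^{-\tau}$ gives $\mathbb E_P|\Gamma|\ge\Delta K_\lambda^Ne^\tau$. Finally, $N\log K_\lambda=nH_\lambda$. $\square$

## Appendix B: Achievability of the Bounds

From here on, $c$ and $C$ are positive constants that do not depend on $(m,n)$ and may change between lines. We take $k$ large. The symbols $\mathbb P_S$ and $\mathbb E_S$ refer to a uniform $n$-subset $S$ with the data held fixed.

**Theorem B.1 (Höglund, 1978).** There is an absolute constant $C$ such that, whenever $\sum_{i\le N} v_i=0$ and $N^{-1}\sum v_i^2=1$,

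$$\sup_x\Big|\mathbb P_S\Big(\sum_{i\in S}v_i\le x\sqrt k\Big)-\Phi(x)\Big|\le\frac C{\sqrt k}\cdot\frac1N\sum|v_i|^3 .$$

For a statistic $U_S$, define

$$F(u)=\mathbb P_S(U_S\le u),\qquad J(u)=\mathbb E_S\big[e^{U_S-u}\mathbf 1\{U_S\le u\}\big]=\int_0^\infty e^{-v}\big(F(u)-F(u-v)\big)\,dv .$$

**Lemma B.2.** Suppose $c\le\hat\sigma\le C$ and $\sup_u|F(u)-\Phi(u/(\hat\sigma\sqrt k))|\le C/\sqrt k$. Then, for all real $u,v$,

$$|t-q\hat\sigma\sqrt k|\le C,\qquad |F(u)-F(u-v)|\le \frac{C(1+|v|)}{\sqrt k},\qquad J(u)\le \frac C{\sqrt k}.$$

*Proof.* The first bound holds because $\varphi$ is bounded below near $q$. The second holds because $\varphi$ is bounded above. Integrating the second gives the third. $\square$

### B.1 Proof of Theorem 3.3

**Step 1: uniform moments and the lower bound.** Since $e^{-\lambda s}\ge e^{-s}$ and $K_\lambda\le M$, we have $P_\lambda\ge P/M$. Thus $\sigma_\lambda^2\ge\sigma^2/M$.

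Under (I), $\lambda\ge\lambda_0:=c_0/(1+c_0)$, so $\mathbb E_{P_\lambda}s^j\le M\sup_{v\ge0}v^je^{-\lambda_0v}$ for each $j$. Under (II), $s$ is bounded. In both cases each moment is bounded uniformly in $\lambda$. Theorem 3.2 with $\Delta=k^{-1/2}$ now gives the lower bound in (2), because $\mathrm Q^{-1}$ is Lipschitz near $\alpha$.

**Step 2: truncation.** Let $b=\log^2N$ and $f=\min(s,b)$. Define $\tilde K=\int e^{-\lambda f}d\mu$ and $dR=e^{-\lambda f}d\mu/\tilde K$. Let $\tilde\sigma,\tilde\kappa,\tilde\omega$ be the analogues of $\sigma_\lambda,\kappa_\lambda,\omega_\lambda$ for $f$ under $R$.

Under (II), $f=s$ for large $N$. Under (I), the integrals $\int f^je^{-\lambda f}d\mu$ and $\int s^je^{-\lambda s}d\mu$ differ by at most $M\sup_{v\ge b}v^je^{-\lambda_0v}=O(N^{-3})$. In either case $R(s>b)=O(N^{-3})$, and $\tilde K,\tilde\sigma,\tilde\kappa,\tilde\omega$ are within $O(N^{-3})$ of $K_\lambda,\sigma_\lambda,\kappa_\lambda,\omega_\lambda$. It therefore suffices to prove Theorems 3.3 and 3.4 with the truncated quantities.

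In the rest of this proof and in C.2, $\mathbb E$ and $\mathbb P$ refer to $R^N$. Put $T=T_{S_0}(f)$ and $\mathcal E=\{\max_is(Z_i)\le b\}$. We have $e^{-s}\le e^{-f}$, with equality when $s\le b$. So (3) gives, for every predictor,

$$\tilde K^N\,\mathbb E[e^T\psi\mathbf 1_{\mathcal E}]\ \le\ \mathbb E_P|\Gamma|\ \le\ \tilde K^N\,\mathbb E[e^T\psi].\tag{4}$$

Take $U_S=T_S(f)$. For $\Gamma^{\rm opt}$ we have $\psi=\mathbf 1\{T\le t\}$, and exchangeability gives

$$\mathbb E[e^T\psi]=\mathbb E[e^tJ(t)].\tag{5}$$

**Step 3: the empirical dispersion.** Let $\xi_i=f(Z_i)-\mathbb E_Rf$. Write $\bar\xi$ for their average and $\hat\sigma^2=N^{-1}\sum(\xi_i-\bar\xi)^2$.

Let $\zeta_i$ be either $\xi_i$ or $\xi_i^2-\tilde\sigma^2$. These variables are centered, have bounded moments, and satisfy $|\zeta_i|\le b^2$. If $\theta=O(N^{-1/2})$, then $|\theta\zeta_i|\le1$ for large $N$. Taylor expansion gives

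$$\mathbb E\,e^{\theta\sum\zeta_i}=\big(1+\tfrac12\theta^2\mathbb E\zeta_1^2+O(|\theta|^3)\big)^N=\exp\big(\tfrac12N\theta^2\mathbb E\zeta_1^2+o(1)\big).\tag{6}$$

Also $|\hat\sigma-\tilde\sigma|\le|\bar\xi|+|N^{-1}\sum\xi_i^2-\tilde\sigma^2|/\tilde\sigma$. By (6), Cauchy–Schwarz and $k\le N$,

$$\mathbb E\exp\big(a\sqrt k\,|\hat\sigma-\tilde\sigma|\big)=O(1)\quad\text{for each fixed }a>0.\tag{7}$$

**Step 4: atypical samples.** Let $G$ be the event that $|N^{-1}\sum\xi_i^j-\mathbb E\xi_1^j|\le c_1$ for $j=1,2,4$. Choose the constant $c_1$ so small that $\hat\sigma^2\ge\tilde\sigma^2/2$ on $G$. Hoeffding's inequality gives $\mathbb P(G^c)\le6e^{-cN/b^8}$.

For any data, $T_S(f)$ has mean $0$ and variance $k\hat\sigma^2N/(N-1)\le2kb^2$ under $\mathbb P_S$. By Chebyshev's inequality, $t\le b\sqrt{2k/\alpha}$. As $J\le1$,

$$\mathbb E[e^tJ(t);G^c]\le6\exp\big(Cb\sqrt N-cN/b^8\big)=o\big(e^{q\tilde\sigma\sqrt k}/\sqrt k\big).\tag{8}$$

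**Step 5: typical samples.** On $G$, the numbers $v_i=(\xi_i-\bar\xi)/\hat\sigma$ satisfy $N^{-1}\sum v_i^4\le C$, and $T_S(f)=\hat\sigma\sum_{i\in S}v_i$. Theorem B.1, Lemma B.2 and (7) give

$$\mathbb E[e^tJ(t);G]\le\frac C{\sqrt k}\,\mathbb E\,e^{q\hat\sigma\sqrt k}\le\frac C{\sqrt k}\,e^{q\tilde\sigma\sqrt k}.$$

Together with (4), (5) and (8), this proves the upper bound. $\square$

### B.2 Proof of Corollary 3.5

*Part 1.* The limit follows from (2) and holds for every $\alpha\in(0,1)$. If the worst-case confidence stayed above a positive constant along a subsequence, the predictors would be distribution-free there at a fixed level. This would contradict the limit.

*Part 2.* A predictor may ignore data, so $\gamma^*_{n,m}$ is nonincreasing in $m$. Hence $\liminf\gamma^*_{n,m}\ge H_{c/(1+c)}$ for every $c>0$. By dominated convergence, $H_r\to\log M$ as $r\downarrow0$. The full set gives the matching upper bound.

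*Part 3.* Here $p\to0$, and $\Lambda$ is analytic near $0$. Therefore

$$nH_\lambda=N\Lambda(p)=nH(Y|X)+\frac{\sigma^2n^2}{2N}(1+O(p)),\qquad \sqrt k\,\sigma_\lambda=\sqrt n\,\sigma(1+O(p)).$$

Moreover $\log k=\log n+O(p)$ and $\sqrt n\,p=o(n^2/m)$. Substitute these in (2).

*Part 4.* If $m/n$ is bounded along a subsequence, monotonicity and part 1 make the gap at least $cn$ there. Otherwise part 3 applies and gives all three equivalences. $\square$

## Appendix C: The Constant Term

### C.1 An Edgeworth expansion

**Lemma C.1.** Suppose $\sum v_j=0$, $N^{-1}\sum v_j^2=1$ and $N^{-1}\sum v_j^4\le C_0$. Put $g=N^{-1}\sum v_j^3$, $\chi(u)=N^{-1}\sum e^{iuv_j}$ and $a_1=\min(\frac12,C_0^{-1/2})$. For $a_2>a_1$, let $\delta=1-\sup_{a_1\le|u|\le a_2}|\chi(u)|$. Then for large $k$ and all $x$,

$$\Big|\mathbb P_S\Big(\sum_{j\in S}v_j\le x\sqrt k\Big)-\Phi(x)+\frac{(2\lambda-1)g}{6\sqrt k}(x^2-1)\varphi(x)\Big|\le C\Big(\frac1{a_2\sqrt k}+\frac{\log k}k+\sqrt k\,e^{-k\delta}\log\frac{a_2}{a_1}\Big).$$

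The constant and the threshold for $k$ depend only on $C_0$.

*Proof.* Let $h(x)=\mathbb Ee^{ix(B-p)}$ for $B\sim\mathrm{Bernoulli}(p)$, and put

$$\Omega(u)=\int_{-\pi}^\pi\prod_jh(w+uv_j)\,dw .$$

A uniform $n$-subset is a sequence of independent Bernoulli variables conditioned on having sum $n$. Hence $\sum_{j\in S}v_j$ has characteristic function $\Omega(u)/\Omega(0)$.

*Global bound.* From $|h(x)|^2=1-2p\lambda(1-\cos x)$ and $Np\lambda=k$,

$$\prod_j|h(w+uv_j)|\le e^{-kL(w,u)},\qquad L(w,u)=1-\operatorname{Re}\big(e^{iw}\chi(u)\big).\tag{9}$$

The inequality $1-\cos x\ge x^2/2-x^4/24$ gives $L\ge(w^2+u^2)/2-(w^4+C_0u^4)/3$. We use this for $|w|\le1$. For $1\le|w|\le\pi$, the bound $|\chi(u)-1|\le u^2/2$ gives $L\ge1-\cos1-u^2/2$. Thus $L\ge c(w^2+u^2)$ whenever $|w|\le\pi$ and $|u|\le a_1$.

*Local expansion.* Rescale so that the arguments of $h$ are $x_j=(w+uv_j)/\sqrt k$, and let $|w|,|u|\le k^{1/20}$. If $p\lambda\le1/8$, then $|h|^2\ge1/2$ everywhere. Otherwise $N\le8k$, so $|v_j|\le(8C_0k)^{1/4}$ and $|x_j|\le1$; again $|h|^2\ge1/2$ on $[-1,1]$.

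The first four derivatives of $h$ are bounded by $\mathbb E|B-p|=2p\lambda$. So in both cases

$$\log h(x_j)=p\lambda\Big(-\frac{x_j^2}2-\frac{i(2\lambda-1)x_j^3}6+O(x_j^4)\Big).$$

Summing over $j$ gives

$$-\frac{w^2+u^2}2-\frac{i(2\lambda-1)}{6\sqrt k}\big(w^3+3wu^2+gu^3\big)+O\Big(\frac{w^4+u^4}k\Big).$$

Exponentiate and integrate in $w$. The terms odd in $w$ vanish, and the global bound controls the region $\max(|w|,|u|)>k^{1/20}$. For $|u|\le a_1\sqrt k$ we obtain

$$\sqrt{\frac k{2\pi}}\;\Omega\Big(\frac u{\sqrt k}\Big)=e^{-u^2/2}\Big(1-\frac{i(2\lambda-1)gu^3}{6\sqrt k}\Big)+O\Big(\frac{e^{-cu^2}}k\Big).\tag{10}$$

*Smoothing.* The main term in (10) is the Fourier–Stieltjes transform of the claimed approximation. Let $\varepsilon(u)$ be its difference from $\Omega(u/\sqrt k)/\Omega(0)$. The approximation has bounded derivative, so Esseen's smoothing inequality (Feller, 1971, XVI.3) bounds the error in the lemma by

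$$\frac1\pi\int_{|u|\le a_2\sqrt k}\frac{|\varepsilon(u)|}{|u|}\,du+\frac C{a_2\sqrt k}.$$

For $|u|\le1/k$, use $|\varepsilon(u)|\le C|u|$. For $1/k\le|u|\le a_1\sqrt k$, (10) gives $|\varepsilon(u)|\le Ce^{-cu^2}/k$. On the remaining range, (9) gives $|\varepsilon(u)|\le C\sqrt k\,e^{-k\delta}+Ce^{-cu^2}$. Integrating proves the lemma. $\square$

### C.2 Proof of Theorem 3.4

We keep the notation of B.1. The symbol $o_{\mathbb P}$ refers to convergence in probability under $R^N$.

**Step 1: the expansion applies.** Since $P_\lambda\ge P/M$,

$$|\mathbb E_{P_\lambda}e^{ius}|\le1-\big(1-|\mathbb E_Pe^{ius}|\big)/M .$$

The right side is bounded away from $1$ on compact sets that avoid $0$. Truncation changes the left side by $o(1)$, uniformly in $u$.

The empirical characteristic function of the $\xi_i$ differs from its mean by $o_{\mathbb P}(1)$, uniformly on compact sets. Indeed, its variance at each point is at most $1/N$, and its Lipschitz constant is bounded on $G$.

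Apply Lemma C.1 on $G$ to $v_i=(\xi_i-\bar\xi)/\hat\sigma$. For each fixed $a_2$, the quantity $\delta$ exceeds a positive constant with probability tending to one. Since $a_2$ is arbitrary, the error in the lemma is $o_{\mathbb P}(k^{-1/2})$.

**Step 2: linearizing the threshold.** Define

$$t_0=q\tilde\sigma\sqrt k+\frac{(2\lambda-1)(q^2-1)\tilde\kappa}{6\tilde\sigma^2},\qquad\theta=\frac{q\sqrt k}{2\tilde\sigma N},\qquad V=\theta\sum_i(\xi_i^2-\tilde\sigma^2),\qquad t'=t_0+V .$$

The empirical moments have errors $O_{\mathbb P}(N^{-1/2})$. Hence $q\sqrt k(\hat\sigma-\tilde\sigma)=V+o_{\mathbb P}(1)$ and $g\hat\sigma=\tilde\kappa/\tilde\sigma^2+o_{\mathbb P}(1)$. By Step 1, uniformly for bounded $v$,

$$F(t'+v)=1-\alpha+\frac{v\,\varphi(q)}{\tilde\sigma\sqrt k}+o_{\mathbb P}(k^{-1/2}).\tag{11}$$

In particular $t=t'+o_{\mathbb P}(1)$. Insert (11) in the integral defining $J$, and use Lemma B.2 to control large $v$. This gives

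$$\sqrt k\,J(t)=\frac{\varphi(q)}{\tilde\sigma}+o_{\mathbb P}(1),\qquad\sqrt k\,J(t')=\frac{\varphi(q)}{\tilde\sigma}+o_{\mathbb P}(1).\tag{12}$$

By (6), every fixed exponential moment of $V$ is bounded, and

$$\mathbb Ee^V=\exp\Big(\frac{\lambda(1-\lambda)q^2\tilde\omega}{8\tilde\sigma^2}+o(1)\Big).$$

Put $\Psi=e^{t_0}\varphi(q)\,\mathbb Ee^V/(\tilde\sigma\sqrt k)$. The theorem asserts that both expected sizes equal $(1+o(1))\tilde K^N\Psi$.

**Step 3: upper bound.** On $G$, Lemma B.2 gives $e^{t-t_0}\sqrt k\,J(t)\le C\exp(|q|\sqrt k|\hat\sigma-\tilde\sigma|)$. The right side is bounded in $L^2$ by (7). Uniform integrability, (12) and (8) now give $\mathbb E[e^tJ(t)]=(1+o(1))\Psi$. Apply (4) and (5).

**Step 4: lower bound.** We use coverage under a second, slightly perturbed law. Since $V$ is a sum of identical one-sample terms, $e^V/\mathbb Ee^V$ is the density of an i.i.d. law $(R')^N$ with respect to $R^N$. For large $N$ we have $dR'/dR\le e^2$, so $(R')^N(\mathcal E^c)=O(N^{-2})$.

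Take any distribution-free predictor and set $\psi'=\psi\mathbf 1_{\mathcal E}$. Its coverage under $R'$ gives

$$\mathbb E[e^{t'}\psi']\ge\big(1-\alpha-O(N^{-2})\big)\,\mathbb Ee^{t'} .$$

Because $0\le\psi'\le1$, we also have the pointwise inequality

$$(e^T-e^{t'})\psi'\ge(e^T-e^{t'})\mathbf 1\{T\le t'\}.$$

Take expectations and add the two inequalities. As $t'$ is symmetric in the data, we may average over $S$, which yields

$$\mathbb E[e^T\psi']\ \ge\ e^{t_0}\,\mathbb E\Big[e^V\big(J(t')+1-\alpha-F(t')\big)\Big]-O(N^{-2})\,e^{t_0}.$$

Let $\Upsilon=\sqrt k\,\big(J(t')+1-\alpha-F(t')\big)$. By (11) and (12), $\Upsilon=\varphi(q)/\tilde\sigma+o_{\mathbb P}(1)$.

On $G$, Theorem B.1 and Lemma B.2 give $|\Upsilon|\le C(1+|V|+\sqrt k|\hat\sigma-\tilde\sigma|)$. So $e^V\Upsilon\mathbf 1_G$ is bounded in $L^2$. Off $G$, we have $|\Upsilon|\le2\sqrt k$, so

$$\mathbb E[e^V|\Upsilon|;G^c]\le C\sqrt{k\,\mathbb P(G^c)}\to0 .$$

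Thus $\mathbb E[e^T\psi']\ge(1-o(1))\Psi$, uniformly over predictors. The left inequality in (4) completes the proof. $\square$

## Appendix D: Proofs of Section 4

### D.1 Proof of Theorem 4.1

The quantities $\hat s$ and $A$ are symmetric in the completed sample. Algorithm 1 is therefore a permutation predictor, and it is valid. The lower bound on its size follows from Theorem 3.3.

For the upper bound, let $\pi=P_\lambda$, and let $\mathbb E$ and $\mathbb P$ refer to $\pi^N$. Then $\pi_{\min}\ge P_{\min}/M$. Since $s$ is finite, (3) becomes

$$\mathbb E_P|\Gamma|=K_\lambda^N\,\mathbb E\big[e^{T_{S_0}(s)}\mathbf 1\{U_{S_0}\le t\}\big].\tag{13}$$

Put $D=\|\hat\pi-\pi\|_\infty$ and $G=\{D\le c_1\}$, for a small constant $c_1\le P_{\min}/(2M)$. Hoeffding's inequality gives

$$\mathbb P(D>u)\le2d\,e^{-2Nu^2}.\tag{14}$$

**Step 1: atypical samples.** For any data,

$$\mathbb E_SW_S=\frac N{N-1}\sum_a\hat\pi(a)(1-\hat\pi(a))\le2 .$$

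Hence $\mathbb P_S(W_S>\sqrt k)\le2/\sqrt k\le\alpha$, and $t<\infty$. An accepted candidate therefore has $W_{S_0}\le\sqrt k$. By Cauchy–Schwarz, $T_{S_0}(s)\le\|s\|_2\,k^{3/4}$, where the norm is Euclidean on $\mathbb R^d$. So $G^c$ contributes at most $2d\exp(Ck^{3/4}-cN)$ to the expectation in (13). This is $o(e^{q\sigma_\lambda\sqrt k}/\sqrt k)$.

**Step 2: the penalty absorbs the estimation error.** Substituting $\pi$ for $\hat\pi$ in the definition of $\hat s$ returns $s$ exactly. On $G$ we have $\pi_{\min}/2\le\hat\pi_{\min}\le3\pi_{\min}/2$, so

$$\|s-\hat s\|_\infty\le\frac2\lambda\max_a\Big|\log\frac{\hat\pi(a)}{\pi(a)}\Big|\le\frac{4D}{\lambda\pi_{\min}}\le\frac{6D}{\lambda\hat\pi_{\min}} .$$

Thus $\|s-\hat s\|_2^2\le4AD^2$. By Cauchy–Schwarz, $T_S(s-\hat s)\le2\sqrt{AD^2kW_S}\le AW_S+kD^2$. Hence

$$T_S(s)\le U_S+kD^2\quad\text{on }G.\tag{15}$$

Let $\hat\sigma^2$ be the variance of $\hat s$ under $\hat\pi$. On $G$, both $A$ and $\hat s$ are bounded, and $|\hat\sigma-\sigma_\lambda|\le CD$. Since $\sigma>0$, there are cells $a',a''$ with $s(a')\ne s(a'')$. Decrease $c_1$ so that $\hat\sigma\ge c$ and $|\hat s(a')-\hat s(a'')|\ge c$ on $G$.

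**Step 3: a joint tail estimate.** We claim that on $G$, for every interval $I$ of length $1$ and every $j\ge0$,

$$\mathbb P_S\big(T_S(\hat s)\in I,\ W_S\ge j\big)\le\frac C{\sqrt k}\,e^{-\sqrt{j/d}} .\tag{16}$$

Let $N_a=N\hat\pi(a)\ge cN$. The cell counts of $S$ are distributed as independent $B_a\sim\mathrm{Bin}(N_a,p)$ conditioned on $\sum B_a=n$. In this representation $T_S(\mathbf 1_a)=B_a-pN_a$. By Stirling's formula, the conditioning event has probability at least $c/\sqrt k$.

Work with the unconditioned binomials, and let

$$\mathcal A=\Big\{\sum_aB_a=n,\ \sum_a\hat s(a)(B_a-pN_a)\in I\Big\}.$$

Fix a cell $a$ and a sign, and tilt their law by $\exp(\pm(B_a-pN_a)/\sqrt k)$. The normalizing constant is at most $\exp(N_ap\lambda/k)\le e$. After tilting, the variables are still independent binomials, each with variance at least $ck$. Each of their atoms is therefore at most $C/\sqrt k$.

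Given all counts except $B_{a'}$ and $B_{a''}$, the event $\mathcal A$ allows at most $C$ values of this pair. So $\mathcal A$ has tilted probability at most $C/k$. By Markov's inequality, the event

$$\mathcal A\cap\big\{\pm(B_a-pN_a)\ge\sqrt{jk/d}\big\}$$

has untilted probability at most $Ce^{-\sqrt{j/d}}/k$. If $W_S\ge j$, one of these $2d$ deviations occurs. Summing over them and dividing by $c/\sqrt k$ proves (16).

**Step 4: conclusion.** On $G$, for every real $u$,

$$0\le\mathbb P_S(T_S(\hat s)\le u)-\mathbb P_S(U_S\le u)\le\frac2{\sqrt k}+\sum_{j\ge0}\mathbb P_S\big(u-A(j+1)<T_S(\hat s)\le u,\ W_S\ge j\big).$$

By (16), the right side is at most $Ck^{-1/2}\sum_j(j+1)e^{-\sqrt{j/d}}\le C/\sqrt k$. Theorem B.1 applied to $\hat s$ then shows that $U_S$ satisfies the hypothesis of Lemma B.2. Consequently

$$t\le q\sigma_\lambda\sqrt k+C\sqrt k\,D+C,\qquad J(t)\le C/\sqrt k .$$

By (15) and exchangeability, $G$ contributes to the expectation in (13) at most

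$$\mathbb E\big[e^{kD^2+t}J(t);G\big]\le\frac C{\sqrt k}\,e^{q\sigma_\lambda\sqrt k}\;\mathbb E\,e^{kD^2+C\sqrt kD}.$$

The last expectation is bounded, by (14) and $k\le N/4$. Together with Step 1, this gives (2). $\square$

### D.2 Proof of Proposition 4.2

The TSCP threshold is the $j$-th largest of the $\ell$ block scores. It is therefore at least the minimum of the first $j$ block scores. So the TSCP set contains the set $\Gamma'$ of candidates whose score is at most that minimum.

The predictor $\Gamma'$ uses only $jn$ labeled examples. By exchangeability of these $j$ blocks and the test block, its confidence is at least $1/(j+1)$ under every i.i.d. law. Apply Corollary 3.5(1) with $c=j$ at level $j/(j+1)$. $\square$
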